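# Spatial Source Seeking by Surge Force Tuning: The Critical Yaw Torque

Claude

*Autonomous unpublished manuscript*

**Abstract**—A surge force and a yaw torque are the actuators of a planar vehicle. We determine how much torque they need to find a source in three dimensions. The vehicle is a rigid body with diagonal inertia, diagonal linear damping, and no restoring forces. The goal is practical stability of the source, with practical convergence from almost every initial state in a prescribed bounded set. Below an explicit torque $c^\star$, no controller achieves this goal, whatever it measures and however large its surge force. The value $c^\star$ is finite exactly when yaw is the intermediate axis of inertia. In that case the bound is sharp for all vehicles outside one hypersurface of parameters. For smooth, radially unbounded costs with one critical point, and at sufficiently low gain, every constant torque slightly above $c^\star$ succeeds. The surge law is the planar law of Wang et al., used unchanged or through a first-order all-pass filter according to an explicit sign. If the sway and heave damping coefficients agree, the unchanged law succeeds for every torque above $c^\star$.

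**Index Terms**—Extremum seeking, underactuated rigid bodies, performance limits, symmetric product approximation, intermediate-axis instability.

## I. Introduction

### A. Motivation

Wang, Nersesov, Ashrafiuon, Naseradinmousavi, and Krstić [1] steer a boat toward a source with a very simple controller. The yaw torque is constant, and the surge force is the measured signal times a fast sinusoid. Their vehicle has three degrees of freedom (DOF) and two inputs. We ask whether the same inputs and sensor suffice when the vehicle is submerged and has six DOF.

Neither input acts on roll, pitch, or heave, and all three motions are damped. One therefore expects the vehicle to settle into a plane that misses the source. However, a fast spin about the intermediate axis of inertia is unstable. When it breaks down, the thrust line leaves the plane, and the dither can probe the third direction. We show that the onset of this instability is the threshold for spatial source seeking.

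### B. Related Results

*Planar Seekers.* Surge tuning during a steady turn was introduced for the kinematic unicycle in [2]. The force-controlled design in [1] rests on Bullo's averaging theory for mechanical systems [3], as does the recent torque-tuned design in [4]. Pettersen and Krstić [5] showed that a velocity-dependent "zero-sideslip point" of a surface vessel moves as a unicycle. One of our two Lyapunov constructions is a spatial counterpart of this point and of their momentum term.

*Spatial Seekers.* Kinematic designs command pitch and yaw rates [6], [7], or roll and yaw rates [8]. The nonholonomic design in [9] uses pitch and yaw torques. Fully actuated rigid bodies are covered by [10], [11]. Each of these spatial designs has at least two rotational inputs. We know of no earlier convergence result or torque bound for a 6-DOF seeker with surge and yaw inputs alone.

*Forced Rigid Bodies.* The instability of a damped top forced about its intermediate axis is classical, notably as Obukhov's forced triplet [12]. Our contribution is to show that its threshold limits every controller and can be approached using one scalar measurement.

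### C. Main Contributions

All results concern model (1) below, with $c^\star$ given by (4).

1) We prove that a yaw torque bounded by $c<c^\star$ cannot give both practical stability and almost-everywhere practical convergence (Theorem 1). This holds even with full state measurement, a known source, and unlimited surge force.

2) For finite $c^\star$, we prove that the bound is sharp whenever the vehicle constant $\chi$ in (10) is nonzero (Theorem 2). The law of [1] works just above $c^\star$ if $\chi>0$, and a filtered version works if $\chi<0$. With equal sway and heave damping, the law of [1] works for all $c>c^\star$. The cost must be smooth and radially unbounded with one critical point. The gain must be small, depending on the cost and the initial set.

3) The averaged system can stall at every position, so it is not asymptotically stable and the usual transfer theorems [13], [1, Prop. 2] do not apply. We show that the averaging error nevertheless cannot accumulate, however long a stall lasts.

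### D. Outline

Section II formulates the problem, and Section III proves the lower bound. Section IV studies the averaged system. Section V proves convergence, Section VI gives examples, and Section VII concludes. Two proofs are deferred to the Appendices.

### E. Notation

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\hat\omega y=\omega\times y$. We write $|\cdot|$ for the Euclidean or Frobenius norm. "Almost every" refers to Lebesgue measure, with Haar measure on $SO(3)$. The constant $C$ may change from line to line.

## II. Problem Statement

### A. Model of Spatial Underactuated Vehicles

Let $x\in\mathbb R^3$ be the position, $R\in SO(3)$ the attitude, and $v$ and $\omega=(p,q,r)$ the body velocities. The damped Kirchhoff equations with surge force $u_1$ and yaw torque $u_2$ are

$$
\begin{aligned}
\dot x&=Rv,\qquad \dot R=R\hat\omega,\\
M\dot v&=Mv\times\omega-Dv+u_1e_1,\\
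J\dot\omega&=J\omega\times\omega+Mv\times v-N\omega+u_2e_3 .
\end{aligned}\tag{1}
$$

The matrices $M,D,J,N$ are diagonal, with positive entries $m_i,d_i,J_i,n_i$. Put

$$
a_1=\frac{J_2-J_3}{J_1},\quad a_2=\frac{J_3-J_1}{J_2},\quad a_3=\frac{J_1-J_2}{J_3},\quad \beta_i=\frac{n_i}{J_i}.
$$

The out-of-plane velocities $\xi=(p,q,v_3)$ satisfy

$$
\dot\xi=\big(A(r)+v_1B_1+v_2B_2\big)\xi,\qquad
A(r)=\begin{bmatrix}-\beta_1&a_1r&0\\ a_2r&-\beta_2&0\\0&0&-d_3/m_3\end{bmatrix},\tag{2}
$$

where $B_1,B_2$ are constant matrices. The yaw axis $\nu=Re_3$ obeys

$$
|\dot\nu|\le|\xi|,\qquad \nu\cdot\dot x=v_3. \tag{3}
$$

On the set $\xi=0$, system (1) is the planar boat of [1]. This set is invariant under all inputs and includes the vehicle at rest. Convergence from every initial state is therefore impossible.

### B. Control/Optimization Objective

The cost $\rho:\mathbb R^3\to\mathbb R_{\ge0}$ is smooth and radially unbounded, and its only critical point is the source. We place the source at $x=0$.

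Consider a family of controllers indexed by $\varepsilon>0$. If they have an internal state $\zeta$, its initial value is counted as part of the initial state. Let $K_\varrho$ be the set of states with $|x|,|v|,|\omega|,|\zeta|\le\varrho$ and arbitrary $R$.

**Definition 1 (AE-PAS).** The closed loop is *almost-everywhere practically asymptotically stable on $K_\varrho$* if, for every $\delta>0$, there are $\delta',\hat\varepsilon>0$ such that for $\varepsilon\in(0,\hat\varepsilon)$ the solutions starting in $K_\varrho$ at $t=0$ exist for all $t\ge0$ and satisfy:

1) *Stability:* $|x(0)|+|v(0)|+|\zeta(0)|\le\delta'$ implies $|x(t)|\le\delta$ for all $t\ge0$.

2) *Attractivity:* $\limsup_{t\to\infty}|x(t)|\le\delta$ for almost every initial state.

### C. Critical Torque and Shifted Passivity

If $J_3$ lies strictly between $J_1$ and $J_2$, define

$$
r^\star=\sqrt{\frac{n_1n_2}{(J_2-J_3)(J_3-J_1)}},\qquad c^\star=n_3r^\star. \tag{4}
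$$

Otherwise set $r^\star=c^\star=\infty$.

The constant input $(u_1,u_2)=(0,c)$, with $c>0$, admits the *flat spin* $v=0$, $\omega=r_ce_3$, where $r_c=c/n_3$. The matrix $A(r_c)$ has a positive eigenvalue exactly when $c>c^\star$.

In [1], the torque is chosen to make the vehicle shifted passive, with a storage function that has a strict minimum at the steady spin. For (1), that property implies stability of the flat spin and hence $c\le c^\star$. The successful designs below all operate where it fails.

## III. A Lower Bound on the Yaw Torque

**Theorem 1.** *Let $0\le c<c^\star$. There are $\delta_0,C,\lambda>0$, depending only on $c$ and the vehicle, with the following property. Consider a solution of (1) on $[0,\infty)$ with locally integrable $u_1$ and $|u_2|\le c$. Suppose that $|v(0)|,|\omega(0)|\le\delta_0$ and*

$$
|x(t)-x(s)|\le\delta_0\quad\text{whenever }|t-s|\le1. \tag{5}
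$$

*Then $|\xi(t)|\le Ce^{-\lambda t}|\xi(0)|$, and*

$$
|\nu(0)\cdot(x(t)-x(0))|\le C|\xi(0)|\,\big(1+|x(t)-x(0)|\big). \tag{6}
$$

*Consequently, no family of controllers with $|u_2|\le c$ achieves AE-PAS on any $K_\varrho$, $\varrho>0$.*

*Proof.* Condition (5) does not bound $v_1$, so we first remove $v_1$ from the equations. Let $\dot\varphi=\dot x-\varphi$ with $\varphi(0)=0$. Then

$$
\varphi(t)=e^{-t}(x(t)-x(0))+\int_0^te^{-s}(x(t)-x(t-s))\,ds.
$$

Since $|x(t)-x(t-s)|\le\delta_0(1+s)$, we have $|\varphi|\le2\delta_0$. The scalar $b=\varphi\cdot Re_1$ satisfies $\dot b=v_1-b+\varphi\cdot R(\omega\times e_1)$. Hence

$$
|b|\le2\delta_0,\qquad |v_1-\dot b|\le2\delta_0(1+|\omega|).
$$

By (1), the pair $y=(v_2,r)$ obeys

$$
\dot y=-\Lambda y+v_1B_0y+(0,u_2/J_3)+O(|\xi|^2),
$$

where $\Lambda=\operatorname{diag}(d_2/m_2,\beta_3)$ and $B_0$ is constant. Work on the maximal initial interval where $|y|\le r_c+1$ and $|\xi|^2\le\delta_0$. There, $\tilde y=e^{-bB_0}y$ satisfies

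$$
\dot{\tilde y}=-\Lambda\tilde y+(0,u_2/J_3)+O(\delta_0).
$$

Thus $v_2=O(\delta_0)$ and $|r|\le r_c+O(\delta_0)$. By (2), $\tilde\xi=e^{-bB_1}\xi$ then satisfies $\dot{\tilde\xi}=(A(r)+O(\delta_0))\tilde\xi$.

Fix $\bar r\in(r_c,r^\star)$. The form $\alpha J_1\xi_1^2+J_2\xi_2^2+\xi_3^2$ is a common strict Lyapunov function for $A(r)$, $|r|\le\bar r$, provided

$$
\frac{[\alpha(J_2-J_3)+(J_3-J_1)]^2}{4\alpha}\,\bar r^2<n_1n_2 .
$$

The infimum of the fraction over $\alpha>0$ is $\max\{(J_2-J_3)(J_3-J_1),0\}$, so a suitable $\alpha$ exists. For small $\delta_0$ we obtain $|\xi(t)|\le Ce^{-\lambda t}|\xi(0)|$. The two bounds defining the interval then hold strictly, and the interval is $[0,\infty)$.

By (3), the derivative of $\nu(t)\cdot(x(t)-x(0))$ has modulus at most $(1+\delta_0(1+t))|\xi|$. Also $|\nu(t)-\nu(0)|\le C|\xi(0)|$. These two estimates give (6).

Finally, suppose AE-PAS holds. Apply stability with $\delta=\delta_0/2$, and take $\delta'\le\min\{\delta_0,\varrho\}$. Consider the nonempty open set of initial states with

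$$
\begin{gathered}
|x(0)|+|v(0)|+|\zeta(0)|+|\omega(0)|<\delta',\\
\nu(0)\cdot x(0)>\delta'/2,\qquad C(1+\delta_0)|\xi(0)|<\delta'/4.
\end{gathered}
$$

For all small $\varepsilon$, their solutions satisfy (5). By (6), they keep $|x(t)|\ge\delta'/4$ forever. This contradicts attractivity with $\delta=\delta'/8$. ∎

## IV. Symmetric Product Approximations

From now on, $J_3$ lies strictly between $J_1$ and $J_2$.

### A. Source Seeking Scheme and Its Average

We use the law

$$
u_0=\frac k\varepsilon\cos\Big(\frac t\varepsilon\Big)\rho(x),\qquad
\dot\zeta=-h\zeta+u_0,\qquad u_1=u_0-2h\zeta,\qquad u_2=c. \tag{7}
$$

The transfer function from $u_0$ to $u_1$ is $H(s)=(s-h)/(s+h)$. For $h=0$ we set $H\equiv1$ and delete all filter variables. Then (7) is exactly the law of [1].

Following [3], introduce

$$
w=v-\frac k{m_1}\rho(x)\sin(t/\varepsilon)\,e_1,\qquad \eta=\zeta-k\rho(x)\sin(t/\varepsilon).
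$$

Write $W=(w,\eta)$ and $X=(x,R,W,\omega)$. In the equations for $W$, the input $u_0$ is replaced by $-k\sin(t/\varepsilon)\nabla\rho\cdot Rv$. The closed loop therefore has the form

$$
\dot X=F_0(X)+kF_1(t/\varepsilon,X,k), \tag{8}
$$

where $F_0$ is the field with $u_0=0$, and $F_1$ is smooth and periodic in its first argument.

Set

$$
\psi=\frac{\rho^2-\rho(0)^2}{4m_1},\qquad g=R^\top\nabla\psi(x),\qquad Z=(z,z_4)=(w,\eta)/k^2.
$$

The function $\psi$ is positive definite and radially unbounded, and its only critical point is $0$. The term replacing $u_0$ has mean $-k^2g_1$. Since $Me_1\times e_1=0$, the mean of $Mv\times v$ is $Mw\times w$. The averaged, or symmetric product, system consists of $\dot x=k^2Rz$, $\dot R=R\hat\omega$, and

$$
\begin{aligned}
M\dot z&=Mz\times\omega-Dz-(g_1+2hz_4)e_1,\\
\dot z_4&=-hz_4-g_1,\\
\dot g&=g\times\omega+k^2R^\top\nabla^2\psi\,Rz,\\
J\dot\omega&=J\omega\times\omega-N\omega+ce_3+k^4Mz\times z .
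\end{aligned}\tag{9}
$$

We call (9) with $k=0$ the *frozen system*. Its last equation is the *forced top*

$$
\dot p=a_1qr-\beta_1p,\qquad \dot q=a_2rp-\beta_2q,\qquad \dot r=a_3pq-\beta_3(r-r_c).
$$

The dither senses only $g_1$. A flat spin about the gradient has $g_1\equiv0$, so the averaged vehicle can stall anywhere. The next result, proved in Appendix A, rules out any other way to stall.

**Proposition 1.** *Let $c>0$, and let $\omega$ be a solution of the forced top that is bounded on $(-\infty,0]$. Suppose that $g\ne0$ solves $\dot g=g\times\omega$ there, with $g_1\equiv0$. Then $\omega\equiv r_ce_3$ and $g$ is parallel to $e_3$.*

### B. Descent in the Frozen System

Call a compact set $\mathcal O\subset\mathbb R^3$ *absorbing* if there is $\tau_0>0$ with the following property. When the forced top is subjected to any additional torque of size at most $\tau_0$, its solutions enter $\mathcal O$ and remain there, after a time that is uniform over bounded initial sets. Define

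$$
\chi=d_2d_3+m_1m_2(r^\star)^2+\frac{m_1n_1(d_2-d_3)}{J_2-J_3}. \tag{10}
$$

**Proposition 2.** *There are $\bar c>c^\star$ and $\bar h>0$, depending only on the vehicle, such that the conclusion below holds in each of these cases:*

- *(a) $d_2=d_3$, $c>c^\star$, and $h=0$;*
- *(b) $\chi>0$, $c\in(c^\star,\bar c)$, and $h=0$;*
- *(c) $\chi<0$, $c\in(c^\star,\bar c)$, and $h=\bar h$.*

*There exist an absorbing set $\mathcal O$, constants $\mu,C>0$, a continuous function $Y(g,Z,\omega)\ge|(g_1,Z)|$, and a quadratic form $S$ in $(g,Z)$ with coefficients polynomial in $\omega$, such that for $\omega\in\mathcal O$,*

$$
\begin{gathered}
S(0,Z,\omega)\ge\mu|Z|^2,\qquad g\cdot z+\dot S\le-\mu Y^2,\\
|\partial_gS|\le CY,\qquad |\partial_\omega S|\le C|g|Y.
\end{gathered}\tag{11}
$$

*Here $\dot S$ is taken along the frozen system.*

The proof is in Appendix B.

## V. Source Seeking in Three Dimensions

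**Theorem 2.** *Let $J_3$ lie strictly between $J_1$ and $J_2$, let $\rho$ be as in Section II-B, and assume one of cases (a)–(c). For every $\varrho>0$ there is $\hat k>0$ such that, for each $k\in(0,\hat k)$, the closed loop (1), (7) is AE-PAS on $K_\varrho$. All solutions from $K_\varrho$ are bounded, uniformly for small $\varepsilon$.*

*In particular, if $\chi\ne0$, then $c^\star$ is the infimum of the torque bounds under which AE-PAS can be achieved.*

*Proof.* In Steps 1–3, constants are independent of $k$ and $\varepsilon$, and we reduce $\hat k$ as needed.

*Step 1: The initial transient.* The norm $\|W\|=|Mw|+3|\eta|$ satisfies $\frac d{dt}\|W\|\le-\gamma\|W\|$ along $F_0$, for some $\gamma>0$. Let $W_0$ be its maximum on $K_\varrho$, and put $\varrho_1=\varrho+1+W_0/(\gamma\min_i m_i)$.

While $|x|\le\varrho_1$ and $\|W\|\le W_0+1$, the moment $Mv\times v$ is bounded. The rotational energy balance then bounds $\omega$, so $F_1$ is bounded too. Thus

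$$
\|W(t)\|\le W_0e^{-\gamma t}+Ck,\qquad |x(t)|\le\varrho_1-1+Ckt .
$$

For small $k$ these estimates persist until $T_0=k^{-1/2}$, and $|W|+|v|\le Ck$ on $[T_0/2,T_0]$. Hence $\omega(T_0)\in\mathcal O$. Afterwards, $\omega$ stays in $\mathcal O$ as long as $|Mv\times v|\le\tau_0$.

*Step 2: A Lyapunov function.* Let $V=\psi(x)+k^2S(g,Z,\omega)$. Because $\psi$ is smooth and nonnegative, $|g|^2\le C\psi$ on bounded sets. On any bounded set of positions, (11) and Young's inequality therefore give, for $\omega\in\mathcal O$ and small $k$,

$$
\tfrac12\psi+\tfrac\mu2|W|^2/k^2\le V\le2\psi+C_0|W|^2/k^2, \tag{12}
$$

where $C_0$ depends only on $S$ and $\mathcal O$. Choose $\ell\ge\max_{|x|\le\varrho_1}\psi$, independent of $k$, such that $V(X(T_0))\le\ell-1$ for all solutions from $K_\varrho$. Define

$$
Q=\{X:\ \psi(x)\le3\ell,\ \omega\in\mathcal O,\ V\le\ell\}.
$$

For small $k$, (12) shows that $Q$ is compact, with $\psi\le2\ell$ and $|W|+|v|\le Ck$ on $Q$. After $T_0$, a solution from $K_\varrho$ can therefore leave $Q$ only by reaching $V=\ell$.

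On $Q$, both terms that distinguish (9) from the frozen system are $O(k^2|z|)$. By (11), along the averaged system,

$$
\dot V\le-k^2(\mu-Ck^2)Y^2\le-\tfrac12\mu k^2Y^2. \tag{13}
$$

*Step 3: Motion near the flat spin.* Let $\mathcal N=\{X\in Q:|\omega-r_ce_3|\le\sigma\}$. We claim that for small $\sigma$ and $k$, and for every $\varepsilon>0$:

- (i) A solution of (8) that lies in $\mathcal N$ on $[a,b]$ satisfies $|\xi(t)|\le C(e^{-\lambda(t-a)}+e^{-\lambda(b-t)})$ there, with $\lambda>0$ fixed.
- (ii) The initial states whose solutions eventually remain in $\mathcal N$ form a null set.

For (i), the matrix in (2) is $A(r_c)+O(\sigma+k)$. The matrix $A(r_c)$ is diagonalizable, with one positive and two negative eigenvalues. Use eigencoordinates $(\xi_u,\xi_s)$. For a small perturbation, $|\xi_u|^2-|\xi_s|^2$ is nondecreasing. Where it is nonpositive, $|\xi_s|$ decays at a fixed exponential rate. Where it is nonnegative, $|\xi_u|$ grows at a fixed exponential rate. Since $\xi$ is bounded on $Q$, (i) follows.

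For (ii) we use the cone argument of stable manifold theory. The linearization of the forced top at $r_ce_3$ is also diagonalizable, with one eigenvalue $\lambda_+>0$ and two negative ones. Let $(\omega_u,\omega_s)$ be eigencoordinates. For the difference $\Delta X$ of two solutions in $\mathcal N$, equation (8) and $|W|\le Ck$ give, almost everywhere,

$$
\begin{aligned}
\tfrac d{dt}|\Delta\omega_u|&\ge\lambda_+|\Delta\omega_u|-C(\sigma+k)|\Delta X|,\\
\tfrac d{dt}\big(|\Delta\omega_s|+\|\Delta W\|\big)&\le C(\sigma+k)|\Delta X|,\\
\tfrac d{dt}\big(|\Delta x|+|\Delta R|\big)&\le C(|\Delta W|+|\Delta\omega|)+Ck|\Delta X| .
\end{aligned}
$$

Here the terms $M\Delta w\times\omega$ and $\Delta R\,\hat\omega$ drop out by skew symmetry. For $\theta\in(0,1)$, put

$$
P_u=|\Delta\omega_u|,\qquad P_s=|\Delta\omega_s|+\|\Delta W\|+\theta(|\Delta x|+|\Delta R|).
$$

Choosing $\theta$ small, and then $\sigma$ and $k$ small, we get

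$$
\tfrac d{dt}(P_u-P_s)\ge\lambda_+P_u-C\Big(\theta+\frac{\sigma+k}\theta\Big)(P_u+P_s)\ge\frac{\lambda_+}2(P_u-P_s).
$$

If both solutions remain in the compact set $\mathcal N$ for $t\ge n$, then $P_u\le P_s$ at time $n$. The closed set of time-$n$ states of such solutions thus meets each line in the $\omega_u$ direction at most once. It is null by Fubini's theorem. The flow from time $0$ to time $n$ is a diffeomorphism onto its image, so a union over integers $n$ proves (ii).

*Step 4: Lack of descent forces a flat spin.* Now fix $k$, and write $V(t)=V(X(t))$. Let $\varepsilon_j\to0$ and $T_j\to\infty$. Let $X_j$ be corresponding solutions that lie in $Q$ on $[t_j-T_j,t_j]$. Suppose that both $V(X_j(t_j))$ and the maximum of $V$ on that interval tend to some $l>0$. We claim that every limit point of $X_j(t_j)$ satisfies

$$
\omega=r_ce_3,\qquad \nabla\psi(x)\parallel\nu,\qquad \psi(x)=l. \tag{14}
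$$

By the Arzelà–Ascoli theorem, a subsequence of $X_j(t_j+\cdot)$ converges locally uniformly on $(-\infty,0]$. The limit solves the averaged system, since the zero-mean part of (8) tends weakly to zero. Along the limit, $V$ is nonincreasing and $V\le V(0)=l$, so $V\equiv l$.

By (13), $Y\equiv0$. Hence $Z=0$, $g_1=0$, and $x$ is constant. Euler's identity and (11) give $S=\frac12g\cdot\partial_gS=0$. Thus $\psi(x)=l$ and $g\ne0$, and Proposition 1 yields (14).

Arguing by contradiction, we obtain the following consequence.

- (iii) For each $l>0$ there are $T,\kappa_0>0$ such that, for all small $\varepsilon$, the conditions $X([t-T,t])\subset Q$, $V(t)\ge l$, and $\max_{[t-T,t]}V\le V(t)+\kappa_0$ imply $X(t)\in\mathcal N$.

*Step 5: The averaging error does not accumulate.* We claim:

- (iv) For each $\kappa>0$ and all small $\varepsilon$, every solution that lies in $Q$ on an interval $[a,b]$, of any length, satisfies $V(b)\le V(a)+\kappa$.

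First, integrate the zero-mean part of $\dot V$ by parts and use (13). This gives

$$
V(b)-V(a)\le C\varepsilon(1+b-a), \tag{15}
$$

where $C$ may now depend on $k$.

Suppose (iv) fails. Then there are $\varepsilon_j\to0$, levels $0<l_1<l_4$, and solutions $X_j$ in $Q$ along which $V$ rises from $l_1$ to $l_4$. Take $T,\kappa_0$ from (iii) with $l=l_1$, and lower $l_4$ so that $l_4<l_1+\kappa_0$. Choose intervals $[a_j,b_j]$ with $V(a_j)=l_1$, $V(b_j)=l_4$, and $l_1\le V\le l_4$ throughout. By (iii), $X_j$ lies in $\mathcal N$ on $[a_j+T,b_j]$.

Fix $l_1<l_2<l_3<l_4$. Let $t_j(l)$ be the first time in $[a_j,b_j]$ at which $V=l$. By (15), both $t_j(l_2)-a_j$ and $b_j-t_j(l_3)$ tend to infinity. Estimate (i) then gives

$$
\int_{I_j}|\xi_j|\,dt\to0,\qquad I_j=[t_j(l_2),t_j(l_3)].
$$

By (3), along a subsequence, $(\nu_j,\nu_j\cdot x_j)$ converges uniformly on $I_j$ to a constant $(\nu_\infty,s_\infty)$. This part of the climb therefore takes place near the single plane $\Pi=\{x:\nu_\infty\cdot x=s_\infty\}$.

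By Sard's theorem, $\psi|_\Pi$ has a regular value $l\in(l_2,l_3)$. Apply Step 4 on $[a_j,t_j(l)]$. Then (14) produces a critical point of $\psi|_\Pi$ at level $l$, a contradiction. This proves (iv). The use of regular values to exclude slow climbing follows an idea familiar from stochastic approximation [14].

*Step 6: Conclusion.* Given $\delta>0$, choose $l\in(0,1/2)$ such that $\psi\le4l$ implies $|x|\le\delta$. Take $T,\kappa_0$ from (iii), and apply (iv) with $\kappa=\min\{l,\kappa_0/2\}$. By Step 2, every solution from $K_\varrho$ stays in $Q$ after $T_0$. This proves existence and boundedness.

If $V\le l$ at some time $t\ge T_0$, then $V\le2l$ thereafter, and (12) gives $|x|\le\delta$. Otherwise $V>l$ for all $t\ge T_0$, while (iv) gives $\limsup V-\liminf V\le\kappa_0/2$. By (iii), the solution eventually remains in $\mathcal N$. By (ii), this happens only for a null set of initial states. Attractivity follows.

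For stability, note that $\{x=0,\ W=0\}$ is invariant for the averaged system, and that $V=0$ on it. On the fixed interval $[0,T_0]$, solutions of (8) differ from averaged solutions with the same initial state by $O(\varepsilon)$, uniformly over the compact initial set [15, Thm. 10.4]. By continuous dependence, small $\delta'$ and $\varepsilon$ give $|x|\le\delta$ on $[0,T_0]$ and $V(T_0)\le l$. The preceding paragraph then keeps $|x|\le\delta$ forever.

The statement about the infimum follows from Theorem 1 and cases (b) and (c). ∎

**Remark 1.** The filter and the gain restriction both address real instabilities. Take $h=0$ and $\nabla^2\psi(0)=I$, and let $\Omega$ be an equilibrium of the forced top. In the body frame, the translational part of the averaged system, linearized at the source, has characteristic polynomial

$$
P(s)=\det\big[(sM+D+\hat\Omega M)(sI+\hat\Omega)+k^2e_1e_1^\top\big].
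$$

For $c>c^\star$ there are tilted equilibria $\Omega=(p,q,r^\star)$, with $n_1p=(J_2-J_3)qr^\star$ and $(J_2-J_1)pq=c-c^\star$. Using $\operatorname{adj}\hat\Omega=\Omega\Omega^\top$, one finds

$$
P(0)=k^2p^2\,(\chi+m_2m_3p^2+m_1m_3q^2).
$$

If $\chi<0$ and $c$ is close to $c^\star$, then $P$ has a positive root for every $k>0$.

For $\Omega=r_ce_3$, one finds $P(0)=0$ and $P'(0)=d_3r_c^2(d_1d_2+m_1m_2r_c^2-m_1k^2)$. Large gains thus produce a positive root, and the corresponding mode is planar. For this reason we do not rely on [1, Thm. 3], which is stated for all $k>0$.

## VI. Examples

The boat simulated in [1] has

$$
m_1=1.412,\quad m_2=1.982,\quad J_3=0.354,\quad d_1=3.436,\quad d_2=12.99,\quad n_3=0.864 .
$$

Complete it to a submerged vehicle with the illustrative values $m_3=m_2$, $d_3=d_2$, $n_2=n_3$, $J_1=0.1$, $J_2=0.43$, and $n_1=0.05$. Then $c^\star\approx1.29$, which separates the two torques simulated in [1]. With $|u_2|\le1$, no controller achieves AE-PAS. With $c=3$, the law of [1] achieves it at sufficiently low gain.

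Case (c) also occurs. For $M=N=I$, $J=\operatorname{diag}(2,4,3)$, and $D=\operatorname{diag}(1,\frac12,4)$, we have $c^\star=1$ and $\chi=-\frac12$.

## VII. Conclusions

For model (1), spatial source seeking in the sense of Definition 1, with bounded yaw torque, requires yaw to be the intermediate axis and the torque bound to be at least $c^\star$. When $\chi\ne0$, any larger bound suffices, using a constant torque and one scalar measurement. We have not settled the borderline torque $c=c^\star$, sharpness when $\chi=0$, or the behavior of (7) at large torque when $d_2\ne d_3$. Hydrostatic restoring moments are outside the model.

## Appendix A: Proof of Proposition 1

The energy $E=\frac12\omega^\top J\omega$ satisfies $\dot E=cr-\omega^\top N\omega$. Hence $\omega$ extends to a bounded solution on $\mathbb R$. By analyticity, $g_1\equiv0$ on $\mathbb R$.

Write $g=|g|(0,\sin\phi,\cos\phi)$. The equation for $g$ says that $\dot\phi=p$ and that $(q,r)$ is a scalar multiple of $(\sin\phi,\cos\phi)$. Thus $r\dot q-q\dot r=(q^2+r^2)p$. With $f=\beta_3r_c>0$, substitution gives

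$$
p\,[(1-a_2)r^2+(1+a_3)q^2]=-q\,[f+(\beta_2-\beta_3)r]. \tag{16}
$$

Since $J_3$ is intermediate, $a_1\ne0$ and $a_2<1$.

1) *Suppose $q(t_0)=0$ for some $t_0$.* If $r(t_0)\ne0$, then (16) gives $p(t_0)=0$. If $r(t_0)=0$, put $s=t-t_0$. Then $r=fs+O(s^2)$ and $q=\frac12a_2fp(t_0)s^2+O(s^3)$. The $s^2$ terms of (16) give $(1-a_2/2)p(t_0)=0$, so again $p(t_0)=0$.

By uniqueness, $p\equiv q\equiv0$. Boundedness gives $r\equiv r_c$, and $0=\dot g_1=r_cg_2$. This is the desired conclusion. It remains to exclude the case in which $q$ never vanishes.

2) *If $q$ never vanishes, then $r>0$.* At a zero of $r$, (16) gives $(1+a_3)pq=-f$. Hence $1+a_3\ne0$ and $\dot r=f/(1+a_3)$. All zeros are crossed in the same direction, so there is at most one.

If $r\le0$ somewhere, then $r\le0$ on a half-line, where $\dot E\le-2(\min_i\beta_i)E$. On a backward half-line, boundedness forces $E=0$, which contradicts $q\ne0$. On a forward half-line, $\omega\to0$ and hence $\dot r\to f>0$, which is also impossible.

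3) *This case cannot occur.* Boundedness gives

$$
p(t)=a_1\int_{-\infty}^te^{-\beta_1(t-s)}q(s)r(s)\,ds,
$$

so $p$ has a fixed nonzero sign. The bounded function $\arctan(q/r)$ has derivative $p$ and is therefore strictly monotone. Thus $p$ is integrable. Since $\dot p$ is bounded, $p\to0$ as $t\to\pm\infty$.

The analogous integral formulas for $q$ and $r-r_c$ give $q\to0$ and $r\to r_c$ at both ends. So $\arctan(q/r)$ tends to zero at both ends, contradicting strict monotonicity. ∎

## Appendix B: Proof of Proposition 2

### A. Case (a)

Let $\mathcal O$ be a large sublevel set of $\omega^\top J\omega$. Take $Y=|(g_1,z)|$ and

$$
S=\frac1{d_2}\Big(g\cdot Mz+\frac\alpha2|Mz|^2\Big),\qquad \alpha=\frac{d_1+d_2}{m_1}.
$$

The cross term comes from expanding $\psi$ at $x+RMw/d_2$, the spatial counterpart of the point in [5]. The rotational terms cancel in $\dot S$, and $d_2=d_3$ gives

$$
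d_2(g\cdot z+\dot S)=-(g_1+d_1z_1)^2-d_1d_2z_1^2-\alpha d_2(m_2z_2^2+m_3z_3^2).
$$

The right side is negative definite in $(g_1,z)$. The other bounds in (11) are immediate.

### B. Cases (b) and (c)

Let $\mathcal O$ be the closed ball of radius $\sigma_0$ about $r^\star e_3$, with $\sigma_0$ to be chosen.

*Reduction to a linear system.* Put

$$
\pi=(g_3p,\,g_3q),\qquad y=(\pi_1,\pi_2,g_1,g_2,z_4,z_1,z_2),\qquad Y=|(y,z_3)|.
$$

On $\mathcal O$ we have $\dot g_3=g_1q-g_2p=O(\sigma_0)Y$. The frozen system therefore gives $\dot y=Ly+O(\sigma_0)Y$, where $\dot y=Ly$ is the system

$$
\begin{aligned}
\dot\pi_1&=-\beta_1\pi_1+a_1r^\star\pi_2,& \dot\pi_2&=a_2r^\star\pi_1-\beta_2\pi_2,\\
\dot g_1&=r^\star g_2-\pi_2,& \dot g_2&=\pi_1-r^\star g_1,\\
m_1\dot z_1&=m_2r^\star z_2-d_1z_1-g_1-2hz_4,\quad& m_2\dot z_2&=-m_1r^\star z_1-d_2z_2,\\
\dot z_4&=-hz_4-g_1 .
\end{aligned}
$$

The matrix $L$ is block triangular. It has the simple eigenvalues $0$ and $\pm ir^\star$, and all its other eigenvalues have negative real part.

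Let $S_1=(m_3/d_3)(g_3z_3+z_3^2/2)$. Since $m_3\dot z_3=m_1qz_1-m_2pz_2-d_3z_3$,

$$
\begin{gathered}
g\cdot z+\dot S_1=\mathcal Q(y)-z_3^2+O(\sigma_0)Y^2,\\
\mathcal Q(y)=g_1z_1+g_2z_2+(m_1z_1\pi_2-m_2z_2\pi_1)/d_3 .
\end{gathered}\tag{17}
$$

*The zero mode.* A nonzero vector in $\ker L$ has $g_1\ne0$ and

$$
\begin{gathered}
\pi_1=r^\star g_1,\qquad \pi_2=r^\star g_2=\frac{n_1g_1}{J_2-J_3},\\
z_2=-\frac{m_1r^\star}{d_2}z_1,\qquad z_1=-\frac{H(0)\,d_2\,g_1}{d_1d_2+m_1m_2(r^\star)^2}.
\end{gathered}
$$

Since $H(0)=1$ in case (b) and $H(0)=-1$ in case (c),

$$
\mathcal Q=-\frac{H(0)\,\chi\,g_1^2}{d_3\,(d_1d_2+m_1m_2(r^\star)^2)}<0.
$$

*The rotating mode.* On the periodic solution with $\pi=0$ and $g_1=\cos r^\star t$, the mean of $\mathcal Q$ is

$$
-\frac12\operatorname{Re}\left[H(ir^\star)\,\frac{d_2+ir^\star(m_1+m_2)}{d_1d_2+ir^\star(m_1d_2+m_2d_1)}\right].
$$

The numerator and denominator lie in the open first quadrant, so their ratio has positive real part. Also $H(ir^\star)\to1$ as $h\to0$. The mean is therefore negative for $h=0$ and for a small $h=\bar h>0$, which we now fix.

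*Construction of $S$.* Use coordinates $(y_0,y_1,y_s)$, with $y_0$ real and $y_1$ complex, for the zero, rotating, and stable subspaces of $L$. The two computations show that

$$
\mathcal Q=-\mu_0y_0^2-\mu_1|y_1|^2+\mathcal Q',\qquad \mu_0,\mu_1>0,
$$

where $\mathcal Q'$ contains neither $y_0^2$ nor $|y_1|^2$. Differentiation along $L$ is invertible on the forms without these two terms, because its eigenvalues there are nonzero sums of two eigenvalues of $L$. Hence, for every $\alpha>0$, there is a quadratic form $S_2(y)$ whose derivative along $L$ is $-\mathcal Q'-\alpha|y_s|^2$. For large $\alpha$, Lyapunov's equation shows that $S_2$ is positive definite on the stable subspace.

Take $S=S_1+S_2$. By (17), $g\cdot z+\dot S\le-\mu Y^2$ once $\sigma_0$ is small. If $g=0$, then $y$ lies in the stable subspace, so $S(0,Z,\omega)\ge\mu|Z|^2$ after reducing $\mu$. The derivative bounds in (11) follow from the definitions of $y$ and $S_1$. Since $S$ does not involve $r$, the choice of $\sigma_0$ is independent of $c$.

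*Absorption.* The numbers $a_1,a_2,-a_3$ have the same sign. At $c=c^\star$, the function $E_\star=p^2/|a_1|+q^2/|a_2|+2(r-r^\star)^2/|a_3|$ satisfies

$$
\tfrac12\dot E_\star=-\Big(\sqrt{\tfrac{\beta_1}{|a_1|}}\,p-\operatorname{sgn}(a_1)\sqrt{\tfrac{\beta_2}{|a_2|}}\,q\Big)^2-\frac{2\beta_3}{|a_3|}(r-r^\star)^2 .
$$

On an invariant set where this vanishes, $r\equiv r^\star$ forces $pq=0$, and hence $p=q=0$. By LaSalle's principle, $r^\star e_3$ is globally asymptotically stable. It therefore has a smooth, radially unbounded, strict Lyapunov function [15, Thm. 4.17].

Under additional torques of size at most $1$, the energy balance brings every bounded set into one fixed ellipsoid in finite time. Choose one sublevel set of the strict Lyapunov function containing this ellipsoid, and another, at a positive level, contained in $\mathcal O$. On the compact region between them, the derivative stays uniformly negative under sufficiently small additional torques. Treating $(c-c^\star)e_3$ as part of that torque shows that $\mathcal O$ is absorbing for $c\in(c^\star,\bar c)$, with $\bar c$ depending only on the vehicle. ∎
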